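# Consistency of Kernelized Mahalanobis Novelty Detection in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernelized Mahalanobis distance is a standard novelty score for functional data and time series. We determine when it is consistent, meaning that each point outside the support of the normal law is eventually ranked above almost all normal data. For radial kernels there are three cases. In finite dimensions every such kernel is consistent. On an infinite-dimensional Hilbert space, for laws with some positive degree of smoothness, a radial kernel is consistent if and only if it is not real-analytic. For arbitrary laws no radial kernel is consistent, whereas the nearest-neighbour Mahalanobis distance always is. In particular, the RBF kernel can fail for all values of the regularization parameter at once, while the Laplace and Matérn kernels attain the minimax separation rate without tuning. We also show that the signature kernel is consistent on $C^\infty$ paths of bounded length and inconsistent on $C^s$ paths for every finite $s$. Composing it with the Laplace kernel gives a detector that is consistent for every law on geometric rough paths.

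## 1 Introduction

For a law on $\mathbb R^d$ with mean $\mathfrak m$ and invertible covariance $\Sigma$, Mahalanobis (1936) scored a point $x$ by $(x-\mathfrak m)^T\Sigma^{-1}(x-\mathfrak m)$. The level sets of this score are ellipsoids, so it cannot see a hole in the data. The usual remedy is to apply a feature map $\phi$ first (Ruiz and López-de-Teruel, 2001). Let $\widehat{\mathfrak m}$ and $\mathcal K_N$ be the empirical mean and covariance operator of $\phi(X_1),\dots,\phi(X_N)$. With Tikhonov parameter $\alpha>0$, the squared kernelized Mahalanobis distance is
$$D_{N,\alpha}(x)=\big\langle \phi(x)-\widehat{\mathfrak m},\,(\mathcal K_N+\alpha I)^{-1}(\phi(x)-\widehat{\mathfrak m})\big\rangle. \tag{1}$$

Zozoulenko, Cass and Gonon (2024) developed an infinite-dimensional theory of such distances, based on variance norms, and applied it to time series with RBF, signature and other kernels. In their experiments the nearest-neighbour variant, called the conformance score by Shao et al. (2023), did better on average than the distance to the mean.

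In this article we ask whether (1) detects novelties. If $x$ lies outside the support of the normal law, does enough data make its score exceed that of a normal point?

### 1.1 Previous Results on Support Detection

For polynomial features, (1) is essentially an inverse Christoffel function. In $\mathbb R^d$ this grows exponentially in the degree outside a compact support and polynomially at typical points (Lasserre and Pauwels, 2019). Henrion and Lasserre (2024) carried this over to Hilbert spaces, using polynomials in a chosen finite number of coordinates. Pauwels, Bach and Vert (2018) found the behaviour as $\alpha\to0$ for Sobolev-type kernels on $\mathbb R^d$.

The closest general result is due to De Vito, Rosasco and Toigo (2014). They prove that an uncentred form of (1) recovers the support if the kernel *separates* it: for each $x$ outside the support, some function in the reproducing kernel Hilbert space (RKHS) must vanish on the support but not at $x$. On $\mathbb R^d$ the Laplace kernel separates all closed sets. Analytic kernels do not, and their conditional variances can tend to zero away from the data (Vazquez and Bect, 2010; Karvonen and Oates, 2026).

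For signature statistics, Gasteratos et al. (2025) give upper bounds on false alarm rates and lower bounds on type II errors.

### 1.2 Limitations of the Existing Theory

The consistency theorems of Berrendero et al. (2020) and Zozoulenko et al. (2024) say that, for fixed $\alpha$, the empirical distance converges to the population distance. They do not address how that distance ranks novelties.

Separation does not settle the question either. In infinite dimensions no radial kernel separates even the complement of the unit ball (Lemma 12). Lack of separation also does not imply failure, since a novelty only needs to score higher than normal points. One has to compare two rates of growth, and this comparison changes in infinite dimensions.

### 1.3 Overview of the Results and Contributions

Our main result, Theorem 7, classifies all radial kernels. We call a law *regular* if it has some positive Sobolev smoothness in some orthonormal basis.

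| Class of laws | Consistent radial kernels |
|---|---|
| All laws, finite dimension | all |
| Regular laws, infinite dimension | exactly the non-analytic ones |
| All laws, infinite dimension | none |

For an analytic kernel we construct a single law on which a novelty is ranked below almost all normal data, simultaneously for every $\alpha>0$ (Theorem 11). The failure also occurs for familiar laws, such as Wiener measure conditioned to avoid a ball (Theorem 16). On the positive side, Matérn kernels with $\alpha=1/N$ adapt to the unknown smoothness and attain the minimax separation rate (Theorem 14). The RBF kernel can be repaired by shrinking its bandwidth, and the threshold for this is $(\log N)^{-1/2}$ (Corollary 15).

The conformance score is consistent in all three cases (Proposition 17). This gives a precise sense in which it is the stronger detector.

For the signature kernel, the dividing line lies between $C^s$ and $C^\infty$ paths (Theorems 18 and 20). A transformation of its Gram matrix makes it consistent for all laws on geometric rough paths (Theorem 21).

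### 1.4 Organization of the Paper

Section 2 defines consistency and proves estimates valid for general kernels. Section 3 treats radial kernels, and Section 4 treats the conformance score. Section 5 applies the theory to signature kernels for time series.

## 2 Theoretical Foundations of Mahalanobis Novelty Detection

Let $\phi:\mathcal X\to\mathcal F$ be a measurable map into a separable real Hilbert space, with kernel $k$. Its RKHS $\mathcal H$ consists of the functions $f=\langle a,\phi(\cdot)\rangle$, normed by the least possible $\|a\|$. The score (1) depends on $\phi$ only through $k$.

Let $X_0,X_1,\dots$ be i.i.d. with law $\mu$. The corpus is $X_1,\dots,X_N$, its empirical measure is $\mu^N$, and $X_0$ is a fresh normal point. We write $\nu[f]=\int f\,d\nu$ and $L=\log(1/\alpha)$. Positive constants $c,C$ may change from line to line and never depend on $N$ or $\alpha$.

### 2.1 Consistent Kernels

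**Definition 1.** A point $x$ is a *novelty* for $\mu$ if $\phi(x)\notin\operatorname{supp}(\mu\circ\phi^{-1})$. Its *ranking error* is
$$\pi_N(x)=P\big(D_{N,\alpha_N}(X_0)\ge D_{N,\alpha_N}(x)\big).$$
The kernel is *consistent* on a class of laws if there is a sequence $\alpha_N>0$ such that $\pi_N(x)\to0$ for every law in the class and every novelty $x$.

Thus $\pi_N(x)$ is the expected p-value of $x$. By dominated convergence, consistency means that the ROC-AUC tends to one against every law concentrated on novelties.

Put $z=\phi(x)-\widehat{\mathfrak m}$, and let $\|h\|_{\rm cov}=\|\mathcal K_N^{-1/2}h\|$ be the empirical variance norm, which is infinite off the range of $\mathcal K_N$. Diagonalizing $\mathcal K_N$ gives
$$\alpha D_{N,\alpha}(x)=\min_h\big\{\|z-h\|^2+\alpha\|h\|_{\rm cov}^2\big\}.$$
Berrendero et al. (2020) and Zozoulenko et al. (2024) solve the same problem but report only $\|h\|_{\rm cov}$ at the minimizer, namely $\|(\mathcal K_N+\alpha I)^{-1}\mathcal K_N^{1/2}z\|$. This *projected score* discards the part of $z$ orthogonal to the data. The next lemma shows that it is inconsistent for an elementary reason, which is why we study (1). It also shows that $\alpha_N$ must tend to zero.

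**Lemma 2.** Let $\mu=\frac23\delta_y+\frac13\delta_{y'}$ with $\phi(y)\ne\phi(y')$. If $\limsup\alpha_N>0$, then $\limsup\pi_N(x)\ge1/3$ whenever $\phi(x)$ is close enough to $\phi(y)$. For the projected score this holds for every sequence $\alpha_N$.

*Proof.* Let $\Delta=\phi(y')-\phi(y)$ and $q=\mu^N(\{y'\})$, so that $q\to1/3$. Both scores are increasing functions of $|z|$ for a seminorm $|\cdot|\le\|\cdot\|$ with $|\Delta|\ge c$. For (1), take $|z|^2=\langle z,\alpha(\mathcal K_N+\alpha I)^{-1}z\rangle$ along a subsequence on which $\alpha_N$ is bounded below. For the projected score, take $|z|=|\langle z,\Delta\rangle|/\|\Delta\|$. The claim follows from
$$|\phi(y')-\widehat{\mathfrak m}|-|\phi(x)-\widehat{\mathfrak m}|\ge(1-2q)|\Delta|-\|\phi(x)-\phi(y)\|.\qquad\blacksquare$$

### 2.2 Variational Formulas

We work with $v_{N,\alpha}=\alpha(1+D_{N,\alpha})$, which ranks points in the same way as $D_{N,\alpha}$. Both $v_{N,\alpha}$ and $\alpha D_{N,\alpha}$ are non-decreasing in $\alpha$. The following are centred versions of standard facts about Christoffel functions and kernel quadrature (Pauwels et al., 2018; Bach, 2017).

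**Lemma 3.** We have
$$v_{N,\alpha}(x)=\sup_{b\in\mathbb R,\ f\in\mathcal H}\frac{(b+f(x))^2}{\|f\|_{\mathcal H}^2+\alpha^{-1}\mu^N[(b+f)^2]}. \tag{2}$$
If $\|\phi\|\le1$ and $w\in L^2(\mu)$ satisfies $\mu[w]=1$, then
$$\mathrm E\,v_{N,\alpha}(x)\le 3\|\phi(x)-\mu[w\phi]\|^2+8\max(\alpha,1/N)\,\mu[w^2]. \tag{3}$$

*Proof.* Write $b+f=b'+\langle a,\phi-\widehat{\mathfrak m}\rangle$. The quotient in (2) becomes $\alpha(b'+\langle a,z\rangle)^2/(b'^2+\langle a,(\mathcal K_N+\alpha I)a\rangle)$, and Cauchy–Schwarz gives (2).

If $\sum_i c_i=1$, then $b+f(x)=\langle a,\phi(x)-\sum c_i\phi(X_i)\rangle+\sum c_i(b+f(X_i))$. Hence
$$v_{N,\alpha}(x)\le\Big\|\phi(x)-\sum c_i\phi(X_i)\Big\|^2+N\alpha\sum c_i^2.$$
Take $c_i=(w(X_i)+1-\mu^N[w])/N$. Then $\mathrm E\,N\sum c_i^2\le2\mu[w^2]$, and
$$\sum c_i\phi(X_i)-\mu[w\phi]=(\mu^N-\mu)[w\phi]+(1-\mu^N[w])\widehat{\mathfrak m}.$$
Each term on the right has second moment at most $\mu[w^2]/N$. ∎

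### 2.3 The Score of a Normal Point

Our positive results rest on the next inequality. It splits the kernel into a part of low approximate rank and an arbitrary remainder. The remainder enters with constant exactly one, so it can later be cancelled against the same term in the score of a novelty.

**Proposition 4.** Let $k=k_1+k_2$ with $k_1,k_2$ positive semidefinite, and let $K\subset\mathcal X$ be measurable. Suppose that $k_2(y,y)\le b$ on $K$, and that a feature map of $k_1$ sends $K$ to within distance $\sqrt\zeta$ of a subspace of dimension $R$. If $N\alpha\ge1$, $\eta>0$ and $b+\eta\le1$, then
$$P\big(X_0\in K,\ v_{N,\alpha}(X_0)>b+\eta\big)\le\frac{4(\alpha(R+1)+\zeta)}{\eta}.$$

*Proof.* Put $\sigma=N\alpha\ge1$. Let $y_1,\dots,y_n$ be those of $X_0,\dots,X_N$ that lie in $K$. For a kernel $\kappa$ with Gram matrix $G_\kappa$ on these points, set
$$P_i(\kappa)=\sup_{f\in\mathcal H_\kappa}\frac{f(y_i)^2}{\|f\|^2+\sigma^{-1}\sum_{j\ne i}f(y_j)^2}\le\kappa(y_i,y_i).$$
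The Woodbury and Schur complement formulas give the usual leave-one-out identity
$$(P_i(\kappa)+\sigma)^{-1}=[(G_\kappa+\sigma I)^{-1}]_{ii}.$$

For a constant $M>0$, write $G_{k+M}=G_{k_2}+B+A$ with $A,B\succeq0$, $\operatorname{Tr}B\le n\zeta$ and $\operatorname{rank}A\le R+1$. Define
$$\Delta=\sigma(G_{k_2}+\sigma I)^{-1}-\sigma(G_{k+M}+\sigma I)^{-1}\succeq0.$$
By the resolvent identity, adding $B$ contributes at most $n\zeta/\sigma$ to $\operatorname{Tr}\Delta$. Adding $A$ contributes a matrix of rank at most $R+1$ and norm at most one. Thus $\operatorname{Tr}\Delta\le n\zeta/\sigma+R+1$.

If $P_i(k+M)>b+\eta$, then
$$\Delta_{ii}\ge\frac{\sigma}{b+\sigma}-\frac\sigma{b+\eta+\sigma}\ge\frac{\eta}{4\sigma}.$$
So there are at most $4(n\zeta+\sigma(R+1))/\eta$ such indices.

As $M\to\infty$, constants become unpenalized. By (2), $P_i(k+M)$ increases to a limit that is at least the value of $v$ at $y_i$ when the other $N$ points form the corpus, since omitting points can only increase the supremum. Divide the count by $N+1$ and use exchangeability. ∎

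### 2.4 Extrapolation to a Novelty

The next lemma bounds the score of a point that can be reached by extrapolating along a curve of normal points.

**Lemma 5.** Let $0<u_0<u_1$ and $\vartheta=(\sqrt{u_1}+\sqrt{u_0})/(\sqrt{u_1}-\sqrt{u_0})$. Let $(y_u)_{0\le u\le u_1}$ be a curve such that $u\mapsto\phi(y_u)$ is uniformly within $E_n$ of an $\mathcal F$-valued polynomial of degree $n$. Suppose that $\mu\ge\varepsilon\operatorname{Law}(y_U)$, with $U$ uniform on $[u_0,u_1]$. Then, on an event that does not depend on $\phi$ and has probability tending to one,
$$v_{N,\alpha}(y_0)\le C\varepsilon^{-1}n^2\vartheta^{2n}(\alpha+E_n^2)\qquad\text{for all }\alpha>0\text{ and }1\le n\le N^{1/4},$$
where $C$ is absolute.

*Proof.* Generate each corpus point as $y_{U_i}$ with probability $\varepsilon$. Divide $[u_0,u_1]$ into $8n^2$ equal cells. By Chernoff's inequality and a union bound, with probability tending to one, each cell contains at least $\varepsilon N/(16n^2)$ of the $U_i$, for every $n\le N^{1/4}$.

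Let $q$ be a real polynomial of degree at most $n$, and let $Q=\max_{[u_0,u_1]}|q|$. Markov's inequality $|q'|\le2n^2Q/(u_1-u_0)$ shows that $|q|\ge3Q/4$ on some cell. Chebyshev's growth bound gives $|q(0)|\le\vartheta^nQ$. Hence
$$q(0)^2\le32\,\varepsilon^{-1}n^2\vartheta^{2n}N^{-1}\sum_i q(U_i)^2.$$
For $b$ and $f$ as in (2), some such $q$ is uniformly within $E_n\|f\|_{\mathcal H}$ of $b+f(y_u)$. Therefore
$$(b+f(y_0))^2\le C\varepsilon^{-1}n^2\vartheta^{2n}\big(\mu^N[(b+f)^2]+E_n^2\|f\|_{\mathcal H}^2\big),$$
and (2) gives the claim. ∎

## 3 Specialization to Radial Kernels

### 3.1 The Characterization

Let $\mathcal X=V$ be a separable Hilbert space with orthonormal basis $(e_i)$, and write $x_i=\langle x,e_i\rangle$. By a *radial kernel* we mean
$$k(x,y)=\int e^{-t\|x-y\|^2/2}\,\tau(dt), \tag{4}$$
where $\tau$ is a probability measure on $(0,\infty)$. By Schoenberg (1938), up to scaling and an additive constant, these are all the non-constant continuous functions of $\|x-y\|$ that are positive definite in every dimension. Their novelties are exactly the points outside $\operatorname{supp}\mu$.

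**Definition 6.** The kernel (4) is *analytic* if $\int e^{ct}\tau(dt)<\infty$ for some $c>0$. For $\beta,B>0$, let
$$\mathcal E(\beta,B)=\Big\{x:\sum_i i^{2\beta}x_i^2\le B^2\Big\}.$$
A law is *regular* if, after a translation, $\sum_i i^{2\beta}x_i^2<\infty$ almost surely for some basis and some $\beta>0$.

Analyticity is equivalent to $\int t^n\tau(dt)\le C^nn!$ for all $n$, and hence to real-analyticity of $u\mapsto k(0,ue_1)$ at zero. The RBF and rational quadratic kernels are analytic. The Matérn kernels, including the Laplace kernel, are not, since their $\tau$ is an inverse gamma law. Neither is the $C^\infty$ kernel with $\tau(dt)\propto e^{-t/\log(2+t)}dt$.

A law is regular if its covariance eigenvalues are $O(i^{-1-c})$. The Haar basis shows that every law of Hölder paths with a fixed exponent is regular in $(L^2[0,1])^d$.

**Theorem 7.** Let $k$ be a radial kernel on $V$.

1. If $\dim V<\infty$, then $k$ is consistent on the class of all laws.
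2. If $\dim V=\infty$ and $\beta,B>0$, the following are equivalent:
   - (a) $k$ is not analytic;
   - (b) $k$ is consistent on the class of all regular laws;
   - (c) $k$ is consistent on the class of laws carried by $\mathcal E(\beta,B)$.
3. If $\dim V=\infty$, then $k$ is not consistent on the class of laws with bounded support.

The proof occupies Sections 3.2–3.5 and uses two feature maps. The first takes values in $L^2(\tau;\ell^2)$ and is indexed by finitely supported multi-indices $\mathbf n$:
$$\phi(x)(t,\mathbf n)=e^{-t\|x\|^2/2}\prod_i\frac{(\sqrt t\,x_i)^{n_i}}{\sqrt{n_i!}}. \tag{5}$$
For fixed $t$, the squares of these coordinates are the joint probabilities of independent Poisson variables with means $tx_i^2$.

Fix $0<t_0\le t_1$ with $\tau([t_0,t_1])>0$, and put $g(y)=\int_{[t_0,t_1]}e^{-t\|y\|^2/2}\tau(dt)\in(0,1]$. For a unit vector $\theta$, (5) shows that $\langle\cdot,\theta\rangle g$ has squared RKHS norm at most $1/t_0$. Hence (2) gives
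$$v_{N,\alpha}(x)\ge\frac{\langle x,\theta\rangle^2g(x)^2}{t_0^{-1}+\alpha^{-1}\mu^N[\langle\cdot,\theta\rangle^2]}. \tag{6}$$

The second feature map sends $x$ to the random variable $\exp(\mathrm i\sum_i\omega_ix_i)$. Here $t\sim\tau$ and, given $t$, the $\omega_i$ are i.i.d. $\mathcal N(0,t)$. By Taylor's formula, on $|u|\le u_1$ the curve $u\mapsto\phi(ue_1)$ is within $E_n$ of a polynomial of degree $n$, where
$$E_n^2\le\frac{\mathrm E|u_1\omega_1|^{2n+2}}{((n+1)!)^2}\le\frac{(2u_1^2)^{n+1}}{(n+1)!}\int t^{n+1}\tau(dt). \tag{7}$$

### 3.2 A Finite-Sample Bound

**Proposition 8.** For $\beta,B>0$ there is $C=C(\beta,B)$ with the following property. Let $k$ be radial, $T\ge1$ and $1/N\le\alpha\le1/3$. For every law $\mu$ and every $x$ at distance at least $\delta$ from $\operatorname{supp}\mu$,
$$\pi_N(x)\le\mu\big(V\setminus\mathcal E(\beta,B)\big)+\frac{L\,\alpha^{\beta/(1+\beta)}\exp\big(CT^{1/(1+2\beta)}\big)+2\alpha^{-1}e^{-T\delta^2}}{\tau((T,2T])}. \tag{8}$$

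*Proof.* Put $b=\tau((2T,\infty))$, $\eta=\frac12\tau((T,2T])$ and $s=b+2\eta\le1$. We may assume $\alpha^{-1}e^{-T\delta^2}<\eta$, as otherwise (8) is trivial.

The function $f(y)=\int_{t>T}e^{-t\|y-x\|^2/2}\tau(dt)$ has $f(x)=s$ and $\|f\|^2_{\mathcal H}\le s$. On the support, $f^2\le s^2e^{-T\delta^2}$. By (2),
$$v_{N,\alpha}(x)>\frac{s}{1+s\eta}\ge b+\eta.$$

It remains to apply Proposition 4 with $K=\mathcal E(\beta,B)$ and with $k_1$ the part of (4) where $t\le2T$. Set
$$m=T^{1/(1+2\beta)},\quad w_i=1+(i/m)^{2\beta},\quad M=\alpha^{-\beta/(1+\beta)},\quad\Lambda=\Big\{\mathbf n:\prod_i w_i^{n_i}\le M\Big\}.$$
For $y\in K$ and $t\le2T$, Markov's inequality and the Poisson generating function give
$$\sum_{\mathbf n\notin\Lambda}\phi(y)(t,\mathbf n)^2\le M^{-1}\exp\Big(t\sum_i(w_i-1)y_i^2\Big)\le M^{-1}e^{2B^2m}.$$
Rankin's counting trick gives
$$|\Lambda|\le M^{1/\beta}\prod_i(1-w_i^{-1/\beta})^{-1}\le M^{1/\beta}e^{Cm},$$
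because $u\mapsto-\log(1-(1+u^{2\beta})^{-1/\beta})$ is decreasing and integrable on $(0,\infty)$.

For $\mathbf n\in\Lambda$, replace $e^{-t\|y\|^2/2}$ in (5) by its Taylor polynomial in $t$ of degree $J=\lceil C(T+L)\rceil$. The relative error is at most $e^{TB^2}(TB^2)^{J+1}/(J+1)!\le\alpha$. The resulting vector lies in the span of the functions $t^{j+|\mathbf n|/2}\mathbf 1_{\mathbf n}$ with $j\le J$ and $\mathbf n\in\Lambda$.

We may therefore take $R=(J+1)|\Lambda|$ and $\zeta=M^{-1}e^{2B^2m}+\alpha^2$. Since $\alpha M^{1/\beta}=M^{-1}$, Proposition 4 yields (8). ∎

**Corollary 9.** In any dimension, a non-analytic radial kernel is consistent on the class of regular laws.

*Proof.* If $\tau((T,2T])\le e^{-cT}$ for all large $T$, then $k$ is analytic. So there are $T_j\to\infty$ and $\epsilon_j\to0$ with $\tau((T_j,2T_j])\ge\exp(-\epsilon_j^2T_j)$. We may enlarge $\epsilon_j$ so that $\epsilon_j\ge1/\log T_j$.

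Take $T=T_j$ and $L=\epsilon_jT_j$, where $j=j(N)\to\infty$ slowly enough that $N\alpha\ge1$. This choice depends only on $k$. The denominator in (8) is $\alpha^{o(1)}$. Moreover $T^{1/(1+2\beta)}=o(L)$ and $T/L\to\infty$. The fraction therefore tends to zero for all $\beta,B,\delta$. Finally let $B\to\infty$. ∎

### 3.3 Case 1: Finite dimension

All laws on $\mathbb R^d$ are regular, so only analytic kernels remain for part 1 of Theorem 7.

**Proposition 10.** An analytic radial kernel on $\mathbb R^d$ is consistent on the class of all laws, with $\alpha_N=1/N$.

*Proof.* Let $K$ be a ball, and split (4) at a point $T=CL$ with $\tau((T,\infty))\le\alpha$. For $t\le T$, keep the coordinates of (5) with $|\mathbf n|\le C'L$, and use a Taylor polynomial in $t$ of degree $\lceil C'L\rceil$ as above. For $C'$ large, the Poisson tail bound gives $\zeta\le2\alpha$, with $R=O(L^{d+1})$. By Proposition 4, $v_{N,\alpha}(X_0)\le2\alpha L^{d+2}$ with probability at least $\mu(K)-o(1)$.

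We may take the novelty to be $0$, at distance $\delta$ from the support. The entire function
$$F(z)=\cosh\Big(A\big(\delta^2-\textstyle\sum_i z_i^2\big)^{1/2}\Big)=\sum_{\mathbf n}F_{\mathbf n}z^{\mathbf n}$$
is bounded by one on the support, and by $e^{A(\delta+|z|)}$ on $\mathbb C^d$. By (5) and the orthogonality of monomials,
$$\|Fg\|_{\mathcal H}^2\le\sum_{\mathbf n}F_{\mathbf n}^2\,\mathbf n!\,t_0^{-|\mathbf n|}=(t_0/\pi)^d\int_{\mathbb C^d}|F|^2e^{-t_0|z|^2}\le Ce^{CA^2}.$$
For $A=c\sqrt L$ and large $N$ this is at most $1/\alpha$. Then (2) gives $v_{N,\alpha}(0)\ge\frac12\alpha g(0)^2\cosh^2(c\delta\sqrt L)$, which eventually exceeds $2\alpha L^{d+2}$. ∎

### 3.4 Case 2: Infinite dimension, regular laws

In part 2 of Theorem 7, (a) implies (b) by Corollary 9, and (b) trivially implies (c). The next theorem shows that (c) implies (a).

We use the following construction. Given disjoint finite index sets $I_j$ and radii with $\sum r_j^2\le1$, a *block variable* is
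$$Y=\sum_j r_j\theta_j,\qquad\theta_j\text{ independent and uniform on }\{\pm e_i:i\in I_j\}.$$
When $X_0$ is a copy of $Y$, let $p_j$ be the fraction of corpus points that are not orthogonal to its direction $\theta_j$. If each corpus point has at most one non-zero coordinate in $I_j$, then $\mathrm Ep_j\le1/|I_j|$.

**Theorem 11.** Let $\dim V=\infty$, let $k$ be analytic, and let $\beta,B>0$ and $0<\varepsilon<1/2$. There is a law on $\mathcal E(\beta,B)$ for which $0$ is a novelty and
$$\liminf_{N\to\infty}P\big(D_{N,\alpha}(X_0)>D_{N,\alpha}(0)\text{ for all }\alpha>0\big)\ge1-2\varepsilon.$$

*Proof.* Let $\kappa=2\beta+2$ and $\gamma=1/(2\kappa+1)$. For $j\ge J$ put
$$I_j=(2^j,2^{j+1}],\qquad r_j^2=2^{-\kappa j},\qquad a_j=2^{-j/2}r_j^2,$$
so that $r_j^2=a_j^{1-\gamma}$. Let $\ell=r_J^2$, so that $\ell\le\|Y\|^2\le2\ell$. With $U$ uniform on $[\ell,2\ell]$, define
$$\mu=(1-\varepsilon)\operatorname{Law}(Y)+\varepsilon\operatorname{Law}(Ue_1).$$
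We take $J$ large. The constants below do not depend on $J$. The point $0$ is a novelty, and $\mu$ is carried by $\mathcal E(\beta,B)$ because $\sum i^{2\beta}Y_i^2\le4^\beta\sum_{j\ge J}4^{-j}$.

By Markov's inequality, with probability at least $1-2\varepsilon$ the point $X_0$ is a copy of $Y$ and $p_j\le2^{-j/2}$ for all $j\ge J$. We work on this event. Since $\mu^N[\langle\cdot,\theta_j\rangle^2]=r_j^2p_j\le a_j$, (6) gives
$$v_{N,\alpha}(X_0)\ge cr_j^2\qquad\text{whenever }\alpha\ge a_j\text{ or }p_j=0. \tag{9}$$

*Suppose that $\alpha\ge a_J$.* By monotonicity and (9), $\alpha D_{N,\alpha}(X_0)\ge c\ell-a_J\ge c\ell/2$. The Fourier feature map and the symmetry of $Y$ give $\|\phi(0)-\mathrm E\phi(Y)\|\le C\ell$ and $\|\phi(0)-\phi(Ue_1)\|\le C\ell$. So, with probability tending to one, for all $\alpha$,
$$\alpha D_{N,\alpha}(0)\le\|\phi(0)-\widehat{\mathfrak m}\|^2\le C\ell^2<c\ell/2.$$

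*Suppose that $\alpha<a_J$.* Put $\bar\alpha=\max(\alpha,\exp(-N^{1/4}))$, which is below $a_J$ for large $N$. Let $j$ be the least index with $a_j\le\bar\alpha$. If $\bar\alpha>\alpha$, then $2^{j/2}>N$, which forces $p_j=0$. In either case (9) applies and gives
$$v_{N,\alpha}(X_0)\ge c\,\bar\alpha^{1-\gamma}.$$

Now apply Lemma 5 with $y_u=ue_1$, $\vartheta=3+2\sqrt2<e^2$ and $n=\lceil\frac\gamma{10}\log(1/\bar\alpha)\rceil$. Analyticity and (7) give $E_n^2\le(C\ell^2)^{n+1}$. This is at most $\bar\alpha$ once $C\ell^2\le e^{-10/\gamma}$. Thus
$$v_{N,\alpha}(0)\le v_{N,\bar\alpha}(0)\le C\varepsilon^{-1}\bar\alpha^{1-\gamma/2}.$$
Since $\bar\alpha\le a_J$, this is smaller than $c\,\bar\alpha^{1-\gamma}$ when $J$ is large. ∎

The conclusion is simultaneous in $\alpha$, so no data-driven choice of $\alpha$ avoids it.

### 3.5 Case 3: Infinite dimension, arbitrary laws

The following lemma is a form of the determinism found by Lévy (1962) for Brownian motion indexed by a Hilbert space. We include the short proof.

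**Lemma 12.** Let $\dim V=\infty$, let $k$ be radial and let $f\in\mathcal H$. If $f(ue_i)=b$ for all $i$ and all $u\in[1,2]$, then $f(0)=b$.

*Proof.* Write $f=\langle a,\phi\rangle$ using (5). Apart from $\mathbf n=\mathbf 0$, the vectors $\phi(ue_i)$ for different $i$ live on disjoint sets of multi-indices. Hence
$$f(ue_i)\to h(u)=\int a(t,\mathbf 0)e^{-tu^2/2}\tau(dt)\qquad(i\to\infty).$$
The function $h$ is analytic on $(0,\infty)$, continuous at zero, and equal to $b$ on $[1,2]$. So $f(0)=h(0)=b$. ∎

We combine this with the familiar construction of arbitrarily slow rates (Devroye, Györfi and Lugosi, 1996, Chapter 7). Together with Lemma 2, the result proves part 3 of Theorem 7.

**Theorem 13.** Let $\dim V=\infty$, let $k$ be radial and let $0<\varepsilon<1$. There is a law with bounded support for which $0$ is a novelty and $\liminf\pi_N(0)\ge1-\varepsilon$ for every sequence $\alpha_N\to0$.

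*Proof.* Let $\mu_0$ be the law of $Ue_I$, where $U$ is uniform on $[1,2]$ and, independently, $P(I=i)=2^{-i}$.

The vector $\phi(0)$ lies in the closure of the affine space $\{\mu_0[w\phi]:w\in L^2(\mu_0),\ \mu_0[w]=1\}$. Otherwise, Hahn–Banach would give $f\in\mathcal H$ that equals a constant $\mu_0$-almost everywhere and takes a different value at $0$. As $f$ is continuous, this contradicts Lemma 12.

Apply (3) to the weights $w\,d\mu_0/d\mu$. We obtain a non-decreasing function $\Omega$ with $\Omega(0+)=0$ such that
$$\mathrm E\,v_{N,\alpha}(0)\le\Omega(\max(\alpha,1/N))\qquad\text{for every law }\mu\ge\varepsilon\mu_0.$$

Let $r_j=2^{-j}$. Choose $s_j\downarrow0$ with $\Omega(s_j)\le r_j^2/j$, and blocks with $|I_j|\ge j/s_{j+1}$. Put $\mu=(1-\varepsilon)\operatorname{Law}(Y)+\varepsilon\mu_0$. Define $j=j(N)\to\infty$ by $s_{j+1}<\max(\alpha_N,1/N)\le s_j$.

Suppose that $X_0$ is a copy of $Y$. Since $p_j$ is a multiple of $1/N$, the event $p_j>\alpha_N$ implies $p_j>s_{j+1}$, and so it has probability at most $1/j$. Outside this event $\mu^N[\langle\cdot,\theta_j\rangle^2]\le4\alpha_N$, and (6) gives $v_{N,\alpha_N}(X_0)\ge cr_j^2$. On the other hand, $P(v_{N,\alpha_N}(0)\ge cr_j^2)\le1/(cj)$. ∎

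### 3.6 Speed of Detection, Bandwidth, and Gaussian Laws

In this subsection $\dim V=\infty$. The ranking error of any measurable score built from the corpus is defined as in Definition 1.

**Theorem 14.** Suppose that $\tau((T,2T])\ge T^{-A}$ for some $A$ and all large $T$, as holds for Matérn kernels. Let $\alpha_N=1/N$. For all $\beta,B>0$ there are $c,C>0$ such that the following hold for large $N$.

1. For every $\mu$ and every $x$ at distance at least $C(\log N)^{-\beta}$ from its support,
$$\pi_N(x)\le\mu(V\setminus\mathcal E(\beta,B))+N^{-\beta/(2+2\beta)}.$$
2. For every score, there are a law on $\mathcal E(\beta,B)$ and a point at distance at least $c(\log N)^{-\beta}$ from its support whose ranking error is at least $\frac12(1-1/N)$.

*Proof.* For part 1, use (8) with $T=(c\log N)^{1+2\beta}$ for a small $c$, and with $\delta^2=3(\log N)/T$.

For part 2, let $n=\lceil\log_2(N^2+1)\rceil$. The ellipsoid contains an $n$-dimensional ball of radius $Bn^{-\beta}$. By comparing volumes, this ball contains $N^2+1$ points at mutual distance at least $Bn^{-\beta}/2$. Choose $x$ uniformly among them, and let $\mu$ be uniform on the others.

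With probability at least $1-1/N$, the point $X_0$ does not occur in the corpus. On this event, $(x,X_0)$ is exchangeable given the corpus. The average ranking error is therefore at least $\frac12(1-1/N)$, and some choice of $x$ attains this bound. ∎

The next result shows how fast the bandwidth of an RBF kernel has to shrink.

**Corollary 15.** Use the kernel $e^{-t_N\|x-y\|^2/2}$ with $1\le t_N\le(\log N)^{1+o(1)}$, and let $\alpha_N=1/N$. The ranking error tends to zero for all regular laws and all novelties if and only if $t_N/\log N\to\infty$.

*Proof.* Sufficiency follows from (8) with $T=t_N/2$.

Suppose that $t_N\le A\log N$ along a subsequence. Follow the case $\alpha<a_J$ in the proof of Theorem 11, with $t_0=t_1=t_N$ in (6). Now $g(X_0)^2\ge N^{-2A\ell}$, so $v_{N,\alpha}(X_0)\ge c\,\alpha^{1-\gamma+2A\ell}$. For the same $n$, (7) gives $E_n^2\le(80eA\ell^2/\gamma)^{n+1}$. When $J$ is large, this is at most $\alpha$, and also $2A\ell<\gamma/2$. The bound $v_{N,\alpha}(0)\le C\varepsilon^{-1}\alpha^{1-\gamma/2}$ then gives $\limsup\pi_N(0)\ge1-2\varepsilon$. ∎

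The law in Theorem 11 was built to fail. Conditioned Gaussian measures fail as well, and for them the novelty can be arbitrarily far from the data.

**Theorem 16.** Let $k(x,y)=e^{-t\|x-y\|^2/2}$. Let $\nu$ be a centred Gaussian measure with covariance eigenbasis $(e_i)$ and eigenvalues $\lambda_i\asymp i^{-1/p}$, where $0<p<1$. Let $\mu=\nu(\cdot\mid A)$, where the Borel set $A$ contains a slab $\{y:y_1\in I\}$ for an interval $I$ of positive length. If $\alpha_N\to0$ and $N\alpha_N\ge1$, then $\pi_N(x)\to1$ for every finite linear combination $x$ of the $e_i$.

*Proof.* Let $\theta$ be the direction of the projection of $X_0$ onto the coordinates $\alpha^{-p}<i\le2\alpha^{-p}$. With probability tending to one, $\langle X_0,\theta\rangle^2\ge c\alpha^{1-p}$. Also $\mu[\langle\cdot,\theta\rangle^2]\le C\alpha$. By (6), $\alpha^{1-p}/v_{N,\alpha}(X_0)$ is bounded in probability. It therefore suffices to show that $\mathrm E\,v_{N,\alpha}(x)=o(\alpha^{1-p})$.

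Choose $0<\kappa<1/p-1$ and $s$ with $1/\kappa<s<2p/(1-p)$. Fix $m\ge1$ so large that $x_i=0$ and $2ti^\kappa\lambda_i\le1/2$ for $i>m$. Both $\phi$ and $\nu$ factor over the coordinates, and we build a product weight for (3). We may assume that $I$ is compact.

Let $n=\lceil3L/\log L\rceil$ and $i\le m$. By the polynomial inequalities used in Lemma 5, evaluation at $x_i$ has norm at most $C^n$ on polynomials of degree at most $n$ in $L^2(I,\nu_i)$, where $\nu_i$ is the $i$-th marginal. Let $w_i$, supported in $I$, represent this functional. Then $\nu_i[w_i]=1$ and $\nu_i[w_i^2]\le\alpha^{-o(1)}$. By (7), $w_i$ reproduces the $i$-th factor of $\phi(x)$ with error at most $C^n/\sqrt{n!}\le\alpha$ for large $N$.

For the remaining coordinates, let $\Lambda=\{\mathbf n:\prod_{i>m}i^{\kappa n_i}\le M\}$. Then $|\Lambda|\le M^s\prod_{i>m}(1-i^{-\kappa s})^{-1}\le CM^s$. Using the Hermite polynomials $\mathrm{He}_j$, set
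$$w'(y)=\sum_{\mathbf n\in\Lambda}\prod_{i>m}\frac{(-1/2)^{n_i}}{n_i!}\,\mathrm{He}_{2n_i}\big(y_i/\sqrt{\lambda_i}\big).$$
By orthogonality, $\nu[w']=1$ and $\nu[w'^2]\le|\Lambda|$.

For standard normal $\xi$ we have $\mathrm E[\mathrm{He}_j(\xi)e^{\mathrm iu\xi}]=(\mathrm iu)^je^{-u^2/2}$. So the Fourier transform of $w'\nu$ in these coordinates, at $\omega$, is the probability that independent Poisson variables with means $\lambda_i\omega_i^2/2$ form an element of $\Lambda$. By Markov's inequality, $w'$ reproduces the last factor of $\phi(x)$, which is the constant $1$, with squared error at most
$$M^{-2}\,\mathrm E\exp\Big(\sum_{i>m}i^\kappa\lambda_i\omega_i^2\Big)=M^{-2}\prod_{i>m}(1-2ti^\kappa\lambda_i)^{-1/2}\le CM^{-2}.$$

The weight $w=\nu(A)w_1\cdots w_mw'$ vanishes outside $A$ and has $\mu[w]=1$. With $M=\alpha^{-1/(2+s)}$, (3) gives
$$\mathrm E\,v_{N,\alpha}(x)\le CM^{-2}+\alpha^{1-o(1)}M^s\le\alpha^{2/(2+s)-o(1)}.$$
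Our choice of $s$ ensures that $2/(2+s)>1-p$. ∎

**Example.** Wiener measure on $L^2[0,1]$ has $p=1/2$. Condition it on $\|y\|\ge1$, and let $x=0$ and $\alpha_N=1/N$. The ranking error tends to one for every RBF kernel and to zero for every Matérn kernel. By Lemma 12, neither kernel separates $x$ from the support.

## 4 Nearest Neighbour Properties

The squared conformance score corresponding to (1) is
$$C_{N,\alpha}(x)=\min_{1\le i\le N}\big\langle\phi(x)-\phi(X_i),(\mathcal K_N+\alpha I)^{-1}(\phi(x)-\phi(X_i))\big\rangle.$$
Its consistency follows from the classical argument of Cover and Hart (1967). We record it for comparison.

**Proposition 17.** Fix $\alpha>0$ and suppose that $\mu[\|\phi\|^2]<\infty$. The ranking error of $C_{N,\alpha}$ tends to zero at every novelty.

*Proof.* Almost surely $\phi(X_0)$ lies in the support of its law, so $C_{N,\alpha}(X_0)\le\alpha^{-1}\min_i\|\phi(X_0)-\phi(X_i)\|^2\to0$. If $\phi(x)$ is at distance $\delta>0$ from that support, then $C_{N,\alpha}(x)\ge\delta^2/(\mu^N[\|\phi\|^2]+\alpha)$. The right side has a positive limit. ∎

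On the law of Theorem 11, with the same kernel and corpus, the conformance score thus succeeds for every fixed $\alpha$, while the distance to the mean fails for all $\alpha$.

## 5 Applications to Time Series Novelty Detection

For a path $y:[0,1]\to\mathbb R^d$ of length $|y|$, let $S(y)=(S_m(y))_{m\ge0}$ be its signature, viewed in the Hilbert sum of the spaces $(\mathbb R^d)^{\otimes m}$. We use three standard facts (Lyons, 1998):

- $S$ turns concatenation into the tensor product and reversal into the inverse.
- $\|S_m(y)\|\le|y|^m/m!$.
- A product of linear functionals of $S$ is the linear functional given by their shuffle product.

For a linear functional $f$, let $|f|_1$ be the sum of the norms of its levels. This dominates its RKHS norm. A shuffle is a sum of permuted tensor products, so if $f_i$ has level at most $m_i$, then
$$|f_1\cdots f_j|_1\le j^{\,m_1+\dots+m_j}\prod_i|f_i|_1. \tag{10}$$
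We write $\|y\|_{C^s}=\max_{j\le s}\|y^{(j)}\|_\infty$.

### 5.1 The Signature Kernel

Here $\phi=S$. Both theorems hold with or without time as an extra coordinate.

**Theorem 18.** With $\alpha_N=1/N$, the signature kernel is consistent on the class of laws on $C^\infty$ paths under which the length is bounded.

*Proof.* Let $n=\lceil L/\log L\rceil$, so that $n^{-n}=\alpha^{1+o(1)}$.

For a novelty $x$ we use a peak polynomial, as in Lasserre and Pauwels (2019). By factorial decay there are $m,\delta,C_0$ such that $0<\delta\le\|S_{0:m}(y)-S_{0:m}(x)\|\le C_0$ for almost every $y$, where $S_{0:m}$ is the truncated signature. The function
$$h(y)=1-\|S_{0:m}(y)-S_{0:m}(x)\|^2/C_0^2$$
is a linear functional of level $2m$. It equals one at $x$ and lies in $[0,1-\delta^2/C_0^2]$ almost surely. For $j=\lfloor n/(5m)\rfloor$ and large $N$, (10) gives $\|h^j\|_{\mathcal H}^2\le\alpha^{-9/10}$. By (2),
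$$v_{N,\alpha}(x)\ge\alpha e^{c_0n}\qquad\text{for some }c_0=c_0(\mu,x)>0. \tag{11}$$

Next we bound the approximate rank of $S$ on $K=\{\|y\|_{C^s}\le B\}$, for $s\ge3$. Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals. Write $y=\bar y+r$, where on each interval $\bar y'$ is the Taylor polynomial of $y'$ of degree $s-2$. Then $|r'|\le Bn^{-(s-1)/2}$ and $|\bar y'|\le2B$. The function $\bar y'$ is linear in a vector $\xi$ of $O(\sqrt n)$ coefficients.

Expand $S_m(y)=\sum_{A\subset\{1,\dots,m\}}S_m^A$, where the slots in $A$ are integrated against $dr$ and the others against $d\bar y$. Then
$$\|S_m^A\|\le(2B)^mn^{-|A|(s-1)/2}/m!.$$
Put $\rho=2/(s-1)$. Discarding the levels $m>n$ and the terms with $|A|>\rho n$ causes an error of at most
$$\sum_{m>n}B^m/m!+e^{4B}n^{-n}\le\sqrt\alpha.$$

In a remaining term with $|A|=a$, integrate out the times outside $A$. This gives
$$S_m^A=\sum_{i_1,\dots,i_a}\int_{t_1<\dots<t_a}Q_{m,A,\mathbf i}(\xi,t)\,dr^{i_1}_{t_1}\cdots dr^{i_a}_{t_a}.$$
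Once the intervals containing $t_1,\dots,t_a$ are specified, $Q_{m,A,\mathbf i}$ is a tensor-valued polynomial. It has degree at most $sn$ and, for large $n$, at most $2\rho n$ variables. Its coefficients do not depend on $y$.

All remaining terms lie in the span of these coefficients. Counting the triples $(m,A,\mathbf i)$, the interval assignments and the monomials, this span has dimension
$$R\le(n+1)(ed/\rho)^{\rho n}\cdot(n+1)^{\lceil\sqrt n\rceil}\cdot\big(e(s+2)/(2\rho)\big)^{2\rho n}\le\exp\Big(C_d\,\frac{\log s}{s}\,n\Big)$$
for large $n$.

Choose $s$ so that $R\le e^{c_0n/2}$. Apply Proposition 4 with $k_2=0$, $\zeta=\alpha$ and $\eta=\frac12\alpha e^{c_0n}$. With (11), this gives $\limsup\pi_N(x)\le1-\mu(K)$. Finally let $B\to\infty$. ∎

To show that no finite smoothness suffices, we need exponentially many short loops that the signature can tell apart. Iterated commutators are the classical source of loops whose low signature levels vanish. We identify words in $a^{\pm1},b^{\pm1}$ with lattice paths having steps $\pm e_1,\pm e_2$.

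**Lemma 19.** Let $m_j=5\cdot2^j$. There are sets $W_j$ of lattice loops of length $46\cdot4^j$, with $|W_j|\ge3(4/3)^{2^j}$, such that each $w\in W_j$ has
$$S(w)=1+P_w+(\text{levels above }m_j).$$
The tensors $P_w$ have level $m_j$, are pairwise orthogonal, and have norm at least one. For $j=0$ they are orthogonal to $e_1^{\otimes5}$.

*Proof.* The identity $UVU^{-1}V^{-1}-1=[U-1,V-1]U^{-1}V^{-1}$ shows that the leading term of a group commutator is the bracket of the leading terms.

Let $W_0$ consist of the four commutators $[[[[a,b],c_1],c_2],c_3]$ with $c_1c_2c_3\in\{aaa,aab,abb,bbb\}$. The corresponding brackets are non-zero, because a homogeneous tensor commuting with $e_i$ is a multiple of a power of $e_i$. They have integer coefficients and degrees $1,2,3,4$ in $e_2$. This proves the case $j=0$.

Let $W_{j+1}$ contain one commutator $[w,w']$ for each unordered pair of distinct elements of $W_j$. The tensors $P_w\otimes P_{w'}-P_{w'}\otimes P_w$ are pairwise orthogonal and have norm at least one. Finally, $|W_{j+1}|=\binom{|W_j|}2\ge|W_j|^2/3$. ∎

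**Theorem 20.** Let $d\ge2$, let $s\ge1$ be an integer, and let $0<\varepsilon<1$. There is a law on the unit ball of $C^s$ for which the zero path is a novelty and $\liminf\pi_N(0)\ge1-\varepsilon$ for every sequence $\alpha_N\to0$. With Lemma 2, it follows that the signature kernel is not consistent on the laws carried by this ball.

*Proof.* Let $Z_j$ be independent and uniform on $W_j$. On the time interval $[1-2^{-j},1-2^{-j-1}]$, let $Y$ traverse $Z_j$ with step size $\rho_j=c\,8^{-(s+1)j}$. Give the steps equal durations, and use a fixed smooth parametrization that is flat at both ends.

The $C^s$ norm of the $j$-th piece is at most $C\rho_j8^{sj}$, which tends to zero. For small $c$, the path $Y$ therefore lies in the unit ball of $C^s$ and has length at most one.

Let $y_u(t)=ute_1$, let $U$ be uniform on $[u_0,1]$, and put
$$\mu=(1-\varepsilon)\operatorname{Law}(Y)+\varepsilon\operatorname{Law}(y_U).$$
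We choose $u_0>0$ at the end. The zero path is a novelty, as one sees from level five for $Y$ and from level one for $y_U$.

Fix words $z_i\in W_i$ for $0\le i\le j$. Let $Y_{<i}$ be the path built from $z_0,\dots,z_{i-1}$, and define
$$h_i(y)=\frac{\langle P_{z_i},\,S(Y_{<i})^{-1}\otimes S(y)\rangle}{\rho_i^{m_i}\|P_{z_i}\|^2},\qquad f=h_0\cdots h_j.$$
If $Z_l=z_l$ for all $l<i$, then level $m_i$ of $S(Y_{<i})^{-1}\otimes S(Y)$ is $\rho_i^{m_i}P_{Z_i}$, because later loops contribute only to higher levels. In that case $h_i(Y)=\mathbf 1\{Z_i=z_i\}$. Hence
$$f(Y)=\mathbf 1\{Z_0=z_0,\dots,Z_j=z_j\},\qquad f(y_u)=0.$$
Since $|h_i|_1\le e\rho_i^{-m_i}$, (10) gives $\|f\|_{\mathcal H}^2\le\exp(C_1m_j\log m_j)$, where $C_1$ depends only on $s$.

Put $\bar\alpha=\max(\alpha_N,\exp(-N^{1/4}))$, $\bar L=\log(1/\bar\alpha)$ and $n=\lceil\bar L/\log\bar L\rceil$. Let $j$ be the largest index with $m_j\le\bar L/(2C_1\log\bar L)$. For large $N$, we have $\|f\|^2_{\mathcal H}\le\bar\alpha^{-1/2}$ and $|W_j|\ge e^{2c_1n}$, where $c_1>0$ depends only on $s$.

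Suppose that $X_0$ is a copy of $Y$, and take $z_0,\dots,z_j$ to be its words. Then $f(X_0)=1$, and $\mu^N[f^2]$ has conditional mean at most $e^{-2c_1n}$. With probability tending to one, $\mu^N[f^2]\le e^{-c_1n}$. When $\bar\alpha>\alpha_N$, it even vanishes with probability tending to one, since then $Ne^{-2c_1n}\to0$. In both cases (2) gives
$$v_{N,\alpha_N}(X_0)\ge\big(\bar\alpha^{-1/2}+\bar\alpha^{-1}e^{-c_1n}\big)^{-1}\ge\tfrac12\bar\alpha\,e^{c_1n}.$$

Level $m$ of $S(y_u)$ is a polynomial in $u$ of degree at most $m$, with norm at most $2^m/m!$. This remains true with time augmentation. So Lemma 5 applies with $E_n\le\sum_{m>n}2^m/m!\le\sqrt{\bar\alpha}$. Choose $u_0$ so small that $\vartheta^2\le e^{c_1/2}$. With probability tending to one,
$$v_{N,\alpha_N}(0)\le v_{N,\bar\alpha}(0)\le C\varepsilon^{-1}n^2e^{c_1n/2}\,\bar\alpha.$$
This is eventually smaller than the bound for $X_0$. ∎

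### 5.2 A Universally Consistent Kernel on Rough Paths

Theorem 7 suggests a repair. For $\sigma>0$, define
$$k(x,y)=\exp\Big(-\sigma^{-1}\sqrt{k^{sig}(x,x)-2k^{sig}(x,y)+k^{sig}(y,y)}\Big), \tag{12}$$
where $k^{sig}(x,y)=\langle S(x),S(y)\rangle$. The Gram matrix of (12) is obtained from that of $k^{sig}$ in $O(N^2)$ operations, and the two kernels have the same novelties.

**Theorem 21.** For every $p\ge1$, the kernel (12) with $\alpha_N=1/N$ is consistent on the class of all laws on geometric $p$-rough paths over $\mathbb R^d$.

*Proof.* The kernel (12) is the Laplace kernel evaluated on signatures. By Lyons (1998, Theorem 2.2.1), each $p$-rough path satisfies $\|S_m(y)\|\le C_y^m/\Gamma(1+m/p)$.

Order the basis words by length. A word of length $m$ then has index at most $(d+1)^m$, and
$$\sum_i i^2S(y)_i^2\le\sum_m(d+1)^{2m}\|S_m(y)\|^2<\infty.$$
So the law of $S(X_0)$ is regular, whatever $\mu$ is. Apply part 1 of Theorem 14 and let $B\to\infty$. ∎

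### 5.3 Discussion

The RBF and signature kernels are often chosen for their universal approximation properties. For Mahalanobis novelty detection in infinite dimensions, those properties are not enough. A smooth novelty can be predicted from the corpus by extrapolation more accurately than a normal point, whose fine structure is new. A non-analytic radial kernel prevents this on regular laws, and nearest neighbours prevent it in general.

Our negative results are asymptotic, and they concern a fixed kernel except in Corollary 15. They agree in direction with the experiments of Zozoulenko et al. (2024), but they do not predict scores on small corpora with cross-validated kernels. We have not treated alternatives inside the support of the normal law, or the global alignment and Volterra kernels.

## References

- F. Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. *J. Mach. Learn. Res.* 18.
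- J. R. Berrendero, B. Bueno-Larraz and A. Cuevas (2020). On Mahalanobis distance in functional settings. *J. Mach. Learn. Res.* 21.
- T. Cover and P. Hart (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* 13.
- E. De Vito, L. Rosasco and A. Toigo (2014). Learning sets with separating kernels. *Appl. Comput. Harmon. Anal.* 37.
- L. Devroye, L. Györfi and G. Lugosi (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.
- I. Gasteratos, A. Jacquier, M. Lemercier, T. Lyons and C. Salvi (2025). Novelty detection on path space. arXiv:2512.03243.
- D. Henrion and J. B. Lasserre (2024). An infinite-dimensional Christoffel function and detection of abnormal trajectories. arXiv:2407.02019.
- T. Karvonen and C. J. Oates (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.
- J. B. Lasserre and E. Pauwels (2019). The empirical Christoffel function with applications in data analysis. *Adv. Comput. Math.* 45.
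- P. Lévy (1962). Le déterminisme de la fonction brownienne dans l'espace de Hilbert. *Ann. Sci. École Norm. Sup.* 79.
- T. Lyons (1998). Differential equations driven by rough signals. *Rev. Mat. Iberoamericana* 14.
- P. C. Mahalanobis (1936). On the generalised distance in statistics. *Proc. Nat. Inst. Sci. India* 2.
- E. Pauwels, F. Bach and J.-P. Vert (2018). Relating leverage scores and density using regularized Christoffel functions. *NeurIPS* 31.
- A. Ruiz and P. E. López-de-Teruel (2001). Nonlinear kernel-based statistical pattern analysis. *IEEE Trans. Neural Netw.* 12.
- I. J. Schoenberg (1938). Metric spaces and completely monotone functions. *Ann. of Math.* 39.
- Z. Shao, R. S.-Y. Chan, T. Cochrane, P. Foster and T. Lyons (2023). Dimensionless anomaly detection on multivariate streams with variance norm and path signature. arXiv:2006.03487.
- E. Vazquez and J. Bect (2010). Pointwise consistency of the kriging predictor with known mean and covariance functions. *mODa 9*.
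- N. Zozoulenko, T. Cass and L. Gonon (2024). Infinite-dimensional Mahalanobis distance with applications to kernelized novelty detection. arXiv:2407.11873.
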